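# Short Ascents from Trees of Three-State Valued Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The length of the shortest ascent to a local solution is a lower bound on the running time of every strict local search. We study this length for binary valued constraint satisfaction problems (VCSPs) whose constraint graph is a tree, and whose domains carry transition relations that specify the allowed changes. If every domain has at most three states, we prove that an ascent of length $O(n^2)$ exists from every assignment, for all weights and all transition relations. This bound is tight up to a constant factor, and it holds even though three-state paths are known to have exponentially long ascents. We then construct paths of four-state variables, with restricted transition relations, on which every ascent from a designated assignment has length $13(2^{n/4}-1)$. So when transitions may be restricted, four is the least domain size at which a tree can make all ascents exponential. For unrestricted transitions, our upper bound settles the acyclic part of the three-state question of Heimann, Hoang and Hougardy. Three-state cycles and unrestricted four-state paths remain open.

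## 1 Introduction

A strict local search can be slow for two reasons. Its rule for choosing among improving steps may be poor, or the fitness landscape may have no short uphill route to any local optimum. A better rule can remove the first obstacle, but no rule can remove the second. Valued constraint satisfaction problems (VCSPs) on trees are a good place to tell the two apart. Dynamic programming finds their global optima efficiently [1], so any difficulty comes from searching locally.

Kaznatcheev, Cohen and Jeavons [9] proved that all ascents on a tree of Boolean variables have at most quadratic length. They also showed that a path of three-state variables can have an exponential ascent. Kaznatcheev and van Marle [10] equipped domains with transition relations and found an exponential *ordered* ascent on a path of alternating two-state and three-state variables. By padding this ascent, they improved the bounded-pathwidth construction of exponential *steepest* ascents by Cohen et al. [2]. They observed that their instances also have short ascents, and cited a claim that this is always so at bounded treewidth.

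That claim has since been withdrawn [7]. All ascents from some assignment can be exponential for Boolean VCSPs of pathwidth three [11], and Heimann, Hoang and Hougardy [4] showed the same for paths of five-state variables. In their classification by arity, number of occurrences and domain size, only two cases are left open: paths and cycles with three states, and with four states [5]. Short ascents are known to exist when the vertex cover number is bounded [3, 8], but this excludes long paths.

In the model of [10], we determine the domain size at which trees stop having short ascents.

▶ **Theorem 1.** *Consider a binary VCSP on $n$ variables whose constraint graph is a forest and whose domains have at most three states, with arbitrary transition relations. From every assignment there is an ascent of length at most $700n^2$.*

▶ **Theorem 2.** *For every $k\ge 1$ there is a path of $4k$ four-state variables, with restricted transition relations and $O(k)$-bit weights, that has an assignment from which every ascent has length $13(2^k-1)$.*

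Theorem 1 includes complete transition relations. It therefore rules out paths in the three-state case of [4, 5]. Theorem 2 relies on restricted transitions, so it does not settle their four-state case. We proceed in four steps:

**Section 3:** Define the lazy ascent, in which a subtree is updated early only if this helps its parent take a step.

**Section 4:** Show that across a 3-by-3 constraint, all but ten of these updates follow one periodic pattern, whatever the rest of the tree does (Proposition 9).

**Section 5:** Use this pattern to prove Theorem 1, and give a matching lower bound (Proposition 17).

**Section 6:** Construct four 4-by-4 constraints that double the length of every ascent, proving Theorem 2.

## 2 Background

We follow the conventions of [10]. A *domain* is a finite set of *states* with an undirected *transition relation*. An *assignment* gives each of $n$ variables a state from its domain. A *step* $a\to b$ changes one variable from state $a$ to a related state $b\ne a$.

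A *binary VCSP* is a collection of integer-valued constraints, each depending on one or two variables. The *fitness* of an assignment is the sum of its constraint values. The *constraint graph* joins two variables if they share a constraint. The *gain* of a step is the change in fitness that it causes, and the step is *improving* if its gain is positive.

▶ **Definition 3.** *A* local solution *is an assignment with no improving step. An* ascent *is a sequence of improving steps that ends at a local solution. Its* length *is the number of steps.*

For Theorem 1 we can treat components separately, so we assume that the constraint graph is a rooted tree. By adding states that have no transitions, we also assume that each domain has exactly three states.

We combine the unary constraint on a variable $v$ with the constraint to its parent. This gives a function $C_v(q,a)$ of the parent's state $q$ and the state $a$ of $v$. The root gets a dummy parent that never changes. Fitness is then the sum of the $C_v$. We write

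$$d^v_{ab}(q)=C_v(q,b)-C_v(q,a),$$

and omit $v$ when it is clear. Note that $d_{ba}=-d_{ab}$ and $d_{ab}+d_{bc}=d_{ac}$.

## 3 Lazy Ascents on Trees

We define a procedure $\mathrm{Settle}(v)$ by induction on the height of $v$. It takes only improving steps, all within the subtree of $v$.

Suppose that $v$ has state $a$ and its parent has state $q$. For a child $j$ of $v$, let $z_j$ be its current state. Let $z_j^*$ be the state that $j$ would have if $\mathrm{Settle}(j)$ were run now. We say that $j$ *helps* the step $a\to b$ of $v$ if

$$C_j(b,z_j^*)-C_j(a,z_j^*)>C_j(b,z_j)-C_j(a,z_j).$$

The *prepared gain* of $a\to b$ is its gain after exactly the helping children have been settled:

$$d^v_{ab}(q)+\sum_{j}\ \max_{z\in\{z_j,z_j^*\}}\big(C_j(b,z)-C_j(a,z)\big). \tag{1}$$

The sum in Equation (1) depends only on the assignment to the subtree of $v$.

▶ **Definition 4.** *The* lazy ascent *consists of the steps taken by* $\mathrm{Finish}(\text{root})$, *where:*

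- $\mathrm{Settle}(v)$: *While some step of $v$ has positive prepared gain, choose the first such step in a fixed order. Run* $\mathrm{Settle}(j)$ *for every child $j$ that helps it, and then take the step.*
- $\mathrm{Finish}(v)$: *Run* $\mathrm{Settle}(v)$, *and then run* $\mathrm{Finish}(j)$ *for every child $j$.*

The hypothetical runs that define $z_j^*$ are not part of the lazy ascent.

▶ **Lemma 5.** *The lazy ascent is an ascent.*

**Proof.** The gain of each step equals its prepared gain. So all steps are improving, and both procedures terminate.

Consider the moment when $\mathrm{Finish}(v)$ completes its call to $\mathrm{Settle}(v)$. Neither $v$ nor its parent changes again, and no step of $v$ has positive prepared gain. Each child $j$ will end in the state $z_j^*$. By Equation (1), no step of $v$ is improving in the final assignment. ◀

We call the run of $\mathrm{Settle}(v)$ made by $\mathrm{Finish}(v)$ the *final call* of $v$. Every other run of $\mathrm{Settle}(v)$ in the lazy ascent is a *move* of $v$. A move may contain many steps of $v$, and it *serves* one step of the parent.

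Number the moves of $v$ as $1,2,\dots$. We say that move $m$ takes $v$ from $s_{m-1}$ to $s_m$, that its first step of $v$ is $s_{m-1}\to r_m$, and that it serves the step $q_m\to e_m$. For a state $x$ of the parent, put

$$\Delta_m(x)=d_{s_{m-1}s_m}(x)-d_{s_{m-1}s_m}(q_m).$$

▶ **Lemma 6.** *The moves of every variable have the following properties.*

- **(M1)** $\Delta_m(e_m)>0$. *In particular,* $s_m\ne s_{m-1}$.
- **(M2)** *If $m\ge2$, then* $d_{s_{m-1}r_m}(q_m)>d_{s_{m-1}r_m}(q_{m-1})$. *In particular,* $q_m\ne q_{m-1}$.
- **(M3)** *If $m\ge 2$, then move $m$ serves the first step $q_m\to e_m$ that the parent takes after move $m-1$.*

**Proof.** (M1) restates that $v$ helps the step it serves.

The subtree of $v$ does not change between moves $m-1$ and $m$. The prepared gain of $s_{m-1}\to r_m$ is non-positive at the end of the former and positive at the start of the latter. Only the first term of Equation (1) can differ, which gives (M2). For the same reason, $v$ would have helped any earlier step $q_m\to e_m$ in this interval, which gives (M3). ◀

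## 4 Periodic Moves Across a 3-by-3 Constraint

Fix a variable $v$. In this section we use only (M1) and (M2), which involve the single constraint $C_v$.

Call a move $m\ge 2$ *direct* if $\Delta_m(q_{m-1})<0$, and *indirect* otherwise. By (M2), an indirect move has $r_m\neq s_m$, so it visits all three states.

▶ **Lemma 7.** *Suppose that move $m$ is indirect and that move $m+1$ exists. Then move $m+1$ is indirect, and $q_{m-1},q_m,q_{m+1}$ are distinct. If move $m+3$ also exists, then $r_{m+1}=s_{m-1}$, $s_{m+1}=r_m$ and $\Delta_m(q_{m+1})<0$.*

**Proof.** Write $a=s_{m-1}$, $b=s_m$, $c=r_m$, $o=q_{m-1}$ and $q=q_m$. Let $t$ be the third state of the parent. We have $d_{ab}(q)\le d_{ab}(o)$ by indirectness, and $d_{ac}(q)>d_{ac}(o)$ by (M2). Hence

$$d_{ba}(q)\ge d_{ba}(o)\qquad\text{and}\qquad d_{bc}(q)>d_{bc}(o). \tag{2}$$

By (M2), this forces $q_{m+1}=t$. If move $m+1$ were direct, then (M1) would give $d_{bs_{m+1}}(q)<d_{bs_{m+1}}(t)<d_{bs_{m+1}}(o)$, contrary to Equation (2). So it is indirect.

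If $r_{m+1}=a$, then $s_{m+1}=c$, and (M2) gives $d_{ab}(t)<d_{ab}(q)$. This is the last claim.

Otherwise $r_{m+1}=c$ and $s_{m+1}=a$, and we show that there is no move $m+3$. By (M2) and Equation (2), $d_{bc}(t)>d_{bc}(q)>d_{bc}(o)$. Indirectness of move $m+1$ gives $d_{ab}(t)\ge d_{ab}(q)$, so also $d_{ac}(t)>d_{ac}(q)>d_{ac}(o)$. If move $m+2$ exists, then by the first part it is indirect with $q_{m+2}=o$. By (M2) it cannot begin with $a\to c$, so it ends at $c$. Both $d_{ca}$ and $d_{cb}$ are maximal at $o$, so (M2) allows no further move. ◀

Thus the direct moves are consecutive and come before all indirect moves.

▶ **Lemma 8.** *Suppose that $v$ makes at least four direct moves. Then the states of $v$ and of its parent can be labelled by $\mathbb Z_3$ so that*

$$d_{a,a+1}(a-1)<d_{a,a+1}(a)<d_{a,a+1}(a+1)\qquad\text{for all } a\in\mathbb Z_3, \tag{3}$$

*and every direct move that starts at $a$ begins with $a\to a+1$, ends at $a+1$, and serves the parent's step $a\to a+1$. Moreover, $v$ makes at most one indirect move.*

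**Proof.** For a direct move $m$, the function $d_{s_{m-1}s_m}$ increases strictly along $(q_{m-1},q_m,e_m)$.

If move $m+1$ is direct, then $s_{m+1}\ne s_{m-1}$. Otherwise $d_{s_{m-1}s_m}$ would be maximal at $q_m$, contrary to (M1). So the direct moves go around the states of $v$ in a fixed cyclic order, and the functions $d_{s_{m-1}s_m}$ of three consecutive direct moves sum to zero.

Let moves $m,m+1,m+2$ be direct, and suppose that $q_{m+1}\ne e_m$. Then $q_{m+1}=q_{m-1}$ and $e_{m+1}=e_m$. The first two functions are maximal at $e_m$, so the third is minimal there. But its unique minimum is at $q_{m+1}$. Hence $q_{m+1}=e_m$.

Applying this to the first four direct moves gives a labelling that satisfies Equation (3). That equation then determines the step served by each direct move. For a direct move from $a$ we have $q_{m-1}=a-1$ and $q_m=a$. Since $d_{a,a-1}(a)<d_{a,a-1}(a-1)$, (M2) shows that its first step is $a\to a+1$.

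Finally, let move $m$ be the first indirect move. If it starts at $a$, then $q_{m-1}=a-1$. By Equation (3), it can be indirect only if it ends at $a-1$ and $q_m=a$. Both $d_{a-1,a}$ and $d_{a-1,a+1}$ are maximal at $a$, so (M2) allows no further move. ◀

If $v$ makes at least four direct moves, we call them the *run* of $v$. Otherwise, the run consists of all indirect moves except the last two, and it may be empty.

A move is *regular* if it belongs to the run and is neither among the first three moves of the run nor its last move. All other moves are *irregular*. For a run of direct moves, put

$$\tau=-\sum_{a\in\mathbb Z_3}d_{a,a+1}(a).$$

A regular move is *passive* if it is direct and $\tau\le0$. All other regular moves are *active*. Informally, passive moves are paid for by the parent, while active moves have to be paid for from within the subtree.

▶ **Proposition 9.** *Each variable makes at most ten irregular moves. Its regular moves are consecutive, and are either all passive or all active. Moreover:*

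- **(R1)** *Its states can be labelled by $\mathbb Z_3$ so that every move of the run begins with a* forward *step $a\to a+1$. The move ends at $a+1$ if the run is direct, and at $a+2$ if the run is indirect.*
- **(R2)** *If moves $m-1$ and $m$ are in the run and $s_{m-1}=a$, then move $m-1$ starts at or passes through $a+2$, and $d_{a,a+2}(q_{m-1})\ge d_{a,a+2}(q_m)$.*
- **(R3)** *If move $m$ is regular, then $\Delta_m(x)>0$ only for $x=e_m$.*
- **(R4)** *If move $m$ is passive and serves $b\to c$, then move $m-1$ serves $a\to b$, where $a$ is the parent's third state, and $\Delta_{m-1}(c)+\Delta_m(c)\le 0$.*

**Proof.** At most six moves lie outside the run, and at most four moves of the run are irregular.

For a direct run, (R1)–(R3) follow from Lemma 8. So does the first part of (R4), and

$$\Delta_{m-1}(c)+\Delta_m(c)=d_{ac}(c)-d_{ab}(a)-d_{bc}(b)=\tau\le 0.$$

For an indirect run, the last part of Lemma 7 applies to any two consecutive moves of the run. This gives (R1), and it gives (R3) because $\Delta_m(q_{m+1})<0=\Delta_m(q_m)$. In (R2), move $m-1$ begins with $a+1\to a+2$, and the inequality says that move $m$ is indirect. ◀

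## 5 Quadratic Length of Lazy Ascents

To avoid losing a constant factor at each level of the tree, we need to match the active moves of a variable *injectively* with events among its children. We first identify these events, and then count.

### 5.1 Rises and Special Steps

Fix a variable $v$. In this subsection and the next, "step" means a step of $v$. For each state $x$ of $v$, define a quantity $G(x)$. Initially $G(x)=\sum_j C_j(x,z_j)$, summed over the children of $v$. Whenever a child makes a move, we add that move's $\Delta(x)$ to $G(x)$.

Until the final calls of the children, $G(x)$ differs from the current value of $\sum_jC_j(x,z_j)$ by an amount independent of $x$. Since $\Delta_m(q_m)=0$, the value $G(a)$ is constant while $v$ stays at $a$. We call it the *level* of that visit to $a$. If an improving step $a\to b$ leads from level $g$ to level $g'$ while the parent has state $q$, then

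$$C_v(q,a)+g<C_v(q,b)+g'. \tag{4}$$

A step is a *rise* if it enters a previously visited state at a higher level than on the preceding visit to that state.

▶ **Lemma 10.** *The following steps are rises:*

1. *a step that returns to a state held earlier in the same move or final call;*
2. *every step of move $m$ except the first, if moves $m-1$ and $m$ are in the run;*
3. *the first step of move $m+1$, if move $m$ is active and visits only two states.*

**Proof.** The parent is fixed during a call, so Equation (4) gives (1).

For (2), let move $m$ start at $a$ with level $g$, and put $b=a+1$ and $c=a+2$. The move begins with $a\to b$, so by (1) we need only consider its first entry to $c$, if there is one. Let $g^+$ be the level of this visit to $c$, and $g^-$ the level of the preceding one. By (R2), that preceding visit ended during move $m-1$. Equation (4) gives

$$g-g^->d_{ac}(q_{m-1})\qquad\text{and}\qquad g^+-g>-d_{ac}(q_m). \tag{5}$$

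So $g^+>g^-$ by (R2).

In (3), move $m$ is direct and $\tau>0$. It ends at $b$, and move $m+1$ begins with $b\to c$, entering at a level $g^+$. The first inequality of Equation (5) still holds, and $g^+-g>-d_{ab}(q_m)-d_{bc}(q_{m+1})$. By Lemma 8, the sum of these inequalities is $g^+-g^->\tau$. ◀

We say that a child is *waiting for* $a\to b$ if its next move is passive and serves a step $a\to b$.

▶ **Definition 11.** *A step of $v$ is* special *if at least one of the following holds:*

- **(S1)** *It is served by an active move of a child, or by the last passive move of a child.*
- **(S2)** *For some irregular move of a child and some state $x$, it is the first step to enter $x$ after that move.*
- **(S3)** *Two children that wait for different steps just before it wait for the same step just after it.*

Let $S(v)$ be the number of special steps of $v$, and $A(v)$ the number of its active moves.

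▶ **Lemma 12.** $S(v)\le\sum_j (A(j)+32)$, *where $j$ ranges over the children of $v$.*

**Proof.** Child $j$ accounts for at most $A(j)+1$ steps in (S1) and at most $30$ steps in (S2).

For (S3), group the waiting children by the step they wait for. When $v$ takes a step $a\to b$, all children in that group move, by (M3), and no other waiting child moves. By (R4), those that continue to wait now all wait for $b\to c$, where $c$ is the third state. So groups never split, and each step in (S3) joins two groups. Each child starts waiting at most once, because its passive moves are consecutive. Hence there are at most as many steps in (S3) as there are children. ◀

A passive child can cause a rise without making the step special. The next lemma shows that this requires $v$ to have turned back.

▶ **Lemma 13.** *Let $b\to c$ be a rise that is not special, and let $a$ be the third state. Then the rise is served by a passive move of a child that has been waiting for $b\to c$ since before the preceding visit to $c$. Moreover, three consecutive steps $a\to b\to a\to c$ occur before the rise and after every earlier step $b\to c$.*

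**Proof.** Consider the moves of children that serve the steps from the last departure from $c$ up to and including the rise. The increase in level is the sum of their values $\Delta(c)$. So the moves of some child $j$ have a positive sum.

By (S2), all these moves are regular. By (R3), only a move that serves the rise itself can have $\Delta(c)>0$. So $j$ makes such a move, and it is passive by (S1). By (R4), the previous move of $j$ is not among those considered, since otherwise the sum for $j$ would be non-positive. That previous move served a step $a\to b$, which must therefore have come before the preceding visit to $c$.

By (M3), no step $b\to c$ lies between this step $a\to b$ and the rise. So the first entry to $c$ after this step is from $a$. Until then $v$ alternates between $a$ and $b$, which gives the three required steps. ◀

▶ **Lemma 14.** *If $a,b,c$ are distinct and two consecutive steps $a\to b\to c$ are both rises, then one of them is special. Among any three consecutive steps that are all rises, one is special.*

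**Proof.** Suppose that neither step of $a\to b\to c$ is special. By Lemma 13 and (S1), the first is served by a passive move that is not its child's last passive move. This child waits for $a\to b$ before the first step, and for $b\to c$ after it. By Lemma 13 applied to the second step, another child waits for $b\to c$ both before and after the first step. So the first step satisfies (S3), a contradiction.

Three consecutive steps either contain such a pair or have the form $a\to b\to a\to b$. In the latter case the third step is special by the last part of Lemma 13. ◀

### 5.2 Counting Steps

▶ **Lemma 15.** *At most $S(v)$ regular moves of $v$ are active or visit all three states. In particular, $A(v)\le S(v)$.*

**Proof.** We charge each such move $m$ to a special step. Use the labelling from (R1). Let the move start at $a$, and put $b=a+1$ and $c=a+2$. Let $\varepsilon$ be the first step to enter $c$ after the start of the move. It either belongs to move $m$ or is the first step of move $m+1$. By Lemma 10, it is a rise.

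If $\varepsilon$ is the step $b\to c$ and is special, we charge move $m$ to $\varepsilon$. Otherwise, we claim that moves $m-2,m-1,m$ together contain three consecutive steps $a\to b\to a\to c$.

- If $\varepsilon$ is the step $a\to c$, then it is not forward, so it belongs to move $m$. This move begins with $a\to b$ and alternates between $a$ and $b$ until $\varepsilon$.
- If $\varepsilon$ is the step $b\to c$ and is not special, we apply Lemma 13. By (R1), one of the moves $m-2$ and $m-1$ begins with $b\to c$. The three steps lie between that step and $\varepsilon$.

The steps $b\to a$ and $a\to c$ are not forward, so neither is the first step of its move. Moves $m-3,\dots,m$ are in the run, so both steps are rises by Lemma 10. By Lemma 14 one of them is special, and we charge move $m$ to it.

It remains to check that no step is charged twice. The charged step determines $a$. It is $b\to c$ if it is forward, $b\to a$ if it is not forward but follows a forward step, and $a\to c$ otherwise. By (R1), distinct moves of the run with the same starting state are at least three moves apart. A forward step charged by move $m$ lies in move $m$ or $m+1$. Any other step charged by move $m$ lies in moves $m-2,\dots,m$. So distinct moves are charged to distinct steps. ◀

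Let $N(v)$ be the number of steps of $v$, and $P(v)$ the number of its passive moves.

▶ **Lemma 16.** $N(v)\le P(v)+19S(v)+88$.

**Proof.** Consider a move or final call that contains $\sigma$ special steps. By Lemma 10, at most two of its steps are not rises. The other steps form at most three blocks of consecutive rises. By Lemma 14, a block with $\sigma'$ special steps has at most $3\sigma'+2$ steps. So the call has at most $3\sigma+8$ steps.

The passive moves with a single step contribute at most $P(v)$ steps. Every other call is of one of three kinds:

- an irregular move or the final call, of which there are at most $11$;
- a move counted in Lemma 15, of which there are at most $S(v)$;
- a passive move with several steps that visits only two states.

A move of the last kind begins with $a\to b\to a\to b$. Its third step is a rise by Lemma 10, and is special by Lemma 13. So there are at most $S(v)$ such moves. Together, the three kinds contain at most $3S(v)+8(11+2S(v))$ steps. ◀

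**Proof of Theorem 1.** Let $n_v$ be the size of the subtree of $v$. By Lemmas 12 and 15 and induction from the leaves,

$$A(v)\le S(v)\le 32(n_v-1). \tag{6}$$

Fix $v$. Follow parents $v=u_0,u_1,\dots,u_\ell$ up to the first variable $u_\ell$ with no passive moves. It exists because the root makes no moves. For $i<\ell$ we have $A(u_i)=0$ by Proposition 9. We also have $P(u_i)\le N(u_{i+1})$, since distinct moves of $u_i$ serve distinct steps of its parent. Lemma 16 now gives

$$N(v)\le 88n+19\sum_{i=0}^{\ell}S(u_i).$$

We bound this sum with Lemma 12. A child that is itself one of the $u_i$ contributes $32$. By Equation (6), any other child $j$ contributes at most $32n_j$. The subtrees of these other children are disjoint from one another and from the $u_i$. So the sum is at most $32n$, and $N(v)\le 696n$. Summing over $v$ and using Lemma 5 completes the proof. ◀

### 5.3 A Matching Lower Bound

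▶ **Proposition 17.** *For $n\ge 3$, there is a path of $n$ three-state variables with complete transition relations, and an assignment from which every ascent has length at least $\binom{n-1}{2}$.*

**Proof.** Let all domains be $\mathbb Z_3$. The constraint on edge $i=1,\dots,n-1$ has value $0$, $i-n$ or $-2n$ when $x_{i+1}-x_i$ is $0$, $1$ or $2$, respectively. Say that an edge with difference $1$ holds a token, and start with a token on every edge.

No improving step creates difference $2$. So an improving step either moves a token one edge to the right, or removes a token from the first or last edge. If any token remains, the rightmost one can be moved or removed. A token that starts on edge $i\ge2$ therefore accounts for $n-i$ steps of every ascent. These numbers sum to $\binom{n-1}{2}$. ◀

## 6 Four 4-by-4 Constraints with All Ascents Long

We now prove Theorem 2. As in earlier constructions with all ascents long [13, 12, 11], each layer makes the next layer run twice and waits for it to finish. From the five-state path of [4] we borrow two devices: large penalties that exclude unwanted pairs of states, and weights that give every intended step a gain of one.

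The variables, in order along the path, are

$$y_k,\ s_k,\ z_k,\ w_k,\ y_{k-1},\ \dots,\ y_1,\ s_1,\ z_1,\ w_1.$$

Their domains are as follows.

- Each $y_h$ has states $1,2,3,4$, with transitions between consecutive numbers.
- Each $s_h$ and $z_h$ has states $a,b,c,d$, with all transitions except the one between $c$ and $d$.
- Each $w_h$ has states $A,B,C,D$, with transitions around the cycle $ABCD$.

Let $m_h=13(2^h-1)$. In layer $h$ write $m=m_h$ and $\mu=m_{h-1}$, so that $m=2\mu+13$. We place the following constraints on $(w_{h+1},y_h)$, $(y_h,s_h)$, $(s_h,z_h)$ and $(z_h,w_h)$, respectively. Rows belong to the first variable, and a dot stands for the penalty $-2m_k$.

$$
\begin{array}{c|cccc}W&1&2&3&4\\\hline A&0&1&m&m\\B&\cdot&\cdot&\cdot&m\\C&m&m&1&0\\D&m&\cdot&\cdot&\cdot\end{array}
\qquad
\begin{array}{c|cccc}X&a&b&c&d\\\hline 1&2&m-3&m-2&\cdot\\2&1&\cdot&m-2&0\\3&1&\cdot&0&m-2\\4&2&m-3&\cdot&m-2\end{array}
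$$

$$
\begin{array}{c|cccc}Y&a&b&c&d\\\hline a&m-6&\cdot&2&2\\b&0&1&\cdot&\cdot\\c&\cdot&1&2&\cdot\\d&\cdot&1&\cdot&2\end{array}
\qquad
\begin{array}{c|cccc}Z&A&B&C&D\\\hline a&\mu+1&\mu+2&\cdot&0\\b&\cdot&\mu+2&2\mu+3&\cdot\\c&\cdot&\cdot&2\mu+3&2\mu+4\\d&\cdot&\cdot&2\mu+3&2\mu+4\end{array}
$$

There is no variable $w_{k+1}$. Instead, $y_k$ gets row $A$ of $W$ as a unary constraint. The initial assignment has $(y_h,s_h,z_h,w_h)=(1,c,c,D)$ in every layer.

Each binary constraint has a *script*, which is a sequence of pairs of states that repeats indefinitely:

$$
\begin{aligned}
W:&\quad D1,\ A1,\ A2,\ A3,\ A4,\ B4,\ C4,\ C3,\ C2,\ C1;\\
X:&\quad 1c,\ 2c,\ 3c,\ 3a,\ 4a,\ 4b,\ 4d,\ 3d,\ 2d,\ 2a,\ 1a,\ 1b;\\
Y:&\quad cc,\ ac,\ aa,\ ba,\ bb,\ db,\ dd,\ ad,\ aa,\ ba,\ bb,\ cb;\\
Z:&\quad cD,\ aD,\ aA,\ aB,\ bB,\ bC,\ dC,\ dD,\ aD,\ aA,\ aB,\ bB,\ bC,\ cC.
\end{aligned}
$$

Scripts that share a variable prescribe the same sequence of states for it. These sequences are $1,2,3,4,3,2$ for $y_h$, then $c,a,b,d,a,b$ for $s_h$ and $z_h$, and $D,A,B,C$ for $w_h$.

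A sequence of steps from the initial assignment is *on script* if every binary constraint has followed an initial segment of its script, and $y_k$ has taken at most three steps. A variable is then *due* if it is the next to change in every script that contains it. As an exception, $y_k$ is never due after its third step.

▶ **Lemma 18.** *After a sequence that is on script, the improving steps are exactly the next scripted steps of the due variables.*

**Proof.** For each scripted step, the table below lists the states that the left and right neighbours pass through while that step is pending. The variable is due exactly when both neighbours are in the last state listed. In that case, the step has the gain shown. The last column lists every other possible step that avoids the penalties, together with the neighbours' states and its gain. A step that incurs a penalty has negative gain, because all other entries lie between $0$ and $m_k$.

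| Pending step | Left | Right | Gain when due | Other steps without a penalty |
|---|---|---|---|---|
| $y:1\to2$ | $C,D,A$ | $a,b,c$ | $1+0$ | $1\to2$ at $(A,a)$ or $(C,c)$: $0$; at $(C,a)$: $-1$ |
| $y:2\to3$ | $A$ | $c$ | $(m-1)-(m-2)$ | $2\to1$ at $(A,c)$: $-1$ |
| $y:3\to4$ | $A$ | $c,a$ | $0+1$ | $3\to2$ at $(A,c)$: $-1$; at $(A,a)$: $1-m$ |
| $s:c\to a$ | $1,2,3$ | $b,c$ | $1+0$ | $c\to b$ at $(1,b)$: $-1$; $c\to a$ at $(1,c)$: $4-m$; at $(2,c)$: $3-m$ |
| $s:a\to b$ | $3,4$ | $c,a$ | $(m-5)-(m-6)$ | $a\to c$ at $(3,c)$: $-1$ |
| $s:b\to d$ | $4$ | $a,b$ | $1+0$ | $b\to a$ at $(4,a)$: $-1$ |
| $z:c\to a$ | $c,a$ | $C,D$ | $(m-8)-(2\mu+4)$ | $c\to b$ at $(c,C)$: $-1$ |
| $z:a\to b$ | $a,b$ | $D,A,B$ | $1+0$ | $a\to c$ or $a\to d$ at $(a,D)$: $-1$ |
| $z:b\to d$ | $b,d$ | $B,C$ | $1+0$ | $b\to a$ at $(b,B)$: $-1$ |
| $w:D\to A$ | $c/d,\ a$ | $1$ | $(\mu+1)-\mu$ | $D\to C$ at $(c/d,1)$: $-1$ |
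| $w:A\to B$ | $a$ | $1,2,3,4$ | $1+0$ | $A\to D$ at $(a,1)$: $-1$ |
| $w:B\to C$ | $a,b$ | $4$ | $(\mu+1)-\mu$ | $B\to A$ at $(a,4)$: $-1$ |
| $w:C\to D$ | $b,\ c/d$ | $4,3,2,1$ | $1+0$ | $C\to B$ at $(b,4)$: $-1$ |

Every due step has gain $1$. Since $m\ge13$, no other listed step is improving.

The table shows half of the scripted steps of $y_h$, $s_h$ and $z_h$. The other half follow by a symmetry of the four matrices of layer $h$: exchange $c$ with $d$, replace $y_h$ by $5-y_h$, and exchange $(A,B)$ with $(C,D)$ in $w_{h+1}$.

For $w_1$ we have $\mu=0$, and the last four rows hold with the conditions on the right neighbour removed. For $y_k$, the left neighbour is in effect fixed at $A$. So its first three steps behave as in the table, and afterwards the step $4\to3$ has gain at most $0$. ◀

**Proof of Theorem 2.** By Lemma 18, every ascent from the initial assignment stays on script and ends when no variable is due.

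At the end of an ascent, direct each edge of the path towards the variable that changes next in its script. Every orientation of a path has a sink, and any sink other than $y_k$ would be due. So $y_k$ is the only sink, it has taken three steps, and every edge points to the left. In other words, each variable has advanced as far as its left neighbour permits.

We can now read the numbers of steps from the scripts. If $y_h$ has taken $3j$ steps, then $s_h$ and $z_h$ have each taken $3j$ steps, and $w_h$ has taken $4j$. If $h>1$, then $y_{h-1}$ has taken $6j$ steps. Thus layer $h$ takes $13\cdot2^{k-h}$ steps, and the ascent has length $13(2^k-1)$. ◀

## 7 Summary, Open Problems, and Evolution

For trees of binary constraints with arbitrary transition relations, domain size separates three behaviours. With two states, all ascents are short [9]. With three states, exponential ascents exist [9, 10], but the shortest ascent has worst-case length $\Theta(n^2)$ by Theorem 1 and Proposition 17. With four states, all ascents can be exponential by Theorem 2. In particular, no padding of the 2-by-3 path of [10] can make all of its ascents long while it remains a tree of three-state variables.

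Two gaps remain for complete transition relations. The first is the three-state cycle. Our proof needs a subtree to be unaffected by the rest of the instance between its moves, and this fails on a cycle. The second is the four-state path. Our construction needs to forbid jumps such as $1\to4$ in $y_h$, and we do not know whether this can be avoided. So with complete transition relations, the least domain size at which a tree can make all ascents exponential is four or five. The conjecture that Boolean VCSPs of treewidth two always have short ascents [11] also remains open.

Theorem 1 is an existence result, since the lazy ascent looks ahead through whole subtrees. It would be interesting to know whether a simple local rule also finds short ascents on three-state trees.

This distinction matters when the search rule is set by nature. In evolutionary terms [6, 10], variables are loci, states are alleles, and a transition relation records which alleles are one mutation apart. If pairwise gene interactions form a tree and each locus has at most three alleles, then every genotype has a short adaptive path to a fitness peak. An exponentially long adaptive walk must then be due to the order in which mutations fix. With four alleles and restricted mutation, a chain of pairwise interactions can keep a strictly uphill walk going for exponentially many substitutions, whatever that order is.
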